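# How Many Actions Replace a Message in Signaling with Commitment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender commits to a strategy in a finite signaling game with $n$ states and $r$ receiver responses, and ties are broken in his favor. Suppose that each of $k$ actions would earn him at least $z$ if he could accompany it with messages. We ask how large $k$ must be to guarantee $z$ with no messages. For fixed $r$, the answer is $(1+o(1))\log_{r/(r-1)}n$, whereas the colorful Carathéodory theorem gives $n$. For fixed $r$ and nonnegative sender payoffs, the worst-case share of $z$ lost with $k$ actions, over all finite state spaces, is $(1-1/r)^{k-o(k)}$. We also construct games showing that the answer is exactly $n$ once $r\ge 4\lceil\sqrt n\rceil$.

## 1 Introduction

Organizations that resolve disputes, analysts who rate assets, and states that deploy forces can often commit to a rule of conduct without being free to explain individual decisions. Boleslavsky and Shadmehr (2025) model such environments as *signaling with commitment*. Each sender action has its own payoff graph over posterior beliefs and induces a single posterior. The sender's value is therefore the *join envelope* $V^{jo}$, which combines at most one point from each graph. If he can also commit to costless messages, his value rises to the concave envelope $V^{co}$. They show that the two agree at all priors exactly when $V^{jo}$ is concave, and that concavity of every graph is sufficient. These results do not bound the gap when the graphs are not concave.

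In this paper, we bound the gap and determine how far the bound can be improved. Concavify each graph separately. The result is the action's *persuasion value*: what the sender earns by always taking that action and speaking freely. Let $\kappa(n,r)$ be the smallest $k$ such that the join envelope is at least the $k$th highest persuasion value in every game with $n$ states and $r$ receiver responses. Throughout, games are finite and ties favor the sender.

If the actions are copies of one another, they function as messages, and $r$ of them are enough. In a signaling game, however, each action changes both players' payoffs. Posteriors that are useful after different actions need not average to the prior. Our main result is that, for every fixed $r\geq 2$,
$$\kappa(n,r)=\log_{r/(r-1)}n+O\big((\log\log n)^2\big).$$
Against a receiver with a binary choice, about $\log_2 n$ good actions thus replace messages with no loss at all, and fewer need not. With fewer actions and nonnegative sender payoffs, we identify the exact exponential rate at which the worst-case loss falls.

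The logarithm depends on the receiver having few responses. We construct games with order $\sqrt n$ responses in which each of $n-1$ actions attains $V^{co}$ when paired with messages, yet all of them together fall short without messages.

Our results relate to persuasion with few signals (Dughmi, Kempe, and Qiang 2016; Gradwohl et al. 2020; Aybas and Turkel 2026), which corresponds to the case of identical graphs. Sawada et al. (2026) apply the join envelope to deterrence with two sender types. The closest mathematical result is the colorful Carathéodory theorem of Bárány (1982), which implies $\kappa\le n$. We know of no better previous bound. The extensions of that theorem reviewed by Blagojević, Karasev, and Zsigri (2026) also need about as many colors as dimensions. The dimension-free version of Adiprasito et al. (2020) is approximate, whereas Bayes-plausibility must hold exactly.

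Our logarithmic lower bound uses a known random construction, which underlies the partition systems of Feige (1998). The resulting objects are the skirting sets of Adriaensen et al. (2026); see also Alon et al. (2020). The main contribution is the matching upper bound for arbitrary payoffs. Its proof borrows sparsification by sampling (Maurey, in Pisier 1981; Althöfer 1994) and the idea of sample compression (Littlestone and Warmuth 1986).

### 1.1 An Example

An expert (sender, he) places one of $k$ questions on the agenda of a committee (receiver, she). Each question has $r$ possible answers. The state $\omega\in\{1,\dots,r\}^k$ lists the correct answers and is uniformly distributed. Both players earn 1 if the committee answers the chosen question correctly, and 0 otherwise. We call this the *agenda game*.

With messages, the expert picks any question and announces its answer, so every action has persuasion value 1. Without messages, he can commit to pick a question whose answer is "1" whenever one exists. This fails with probability $(1-1/r)^k$. No strategy does better: the committee gives some answer $\alpha_s$ to each question $s$, and she is wrong in every state that differs from $\alpha$ in all coordinates. Hence
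$$V^{co}=1,\qquad V^{jo}=1-(1-1/r)^k .$$
When $r=2$, there are $n=2^k$ states, and $\log_2 n$ optimal actions do not replace one binary message.

Here the sender only needs to cover each state with some question. With conflicting interests, one might expect him to do much worse, because moving a state from one action to another changes two posteriors and may overturn both responses. We show that for fixed $r$, conflict of interest affects only lower-order terms.

## 2 Theory

**Preliminaries.** The sets of states $\Omega$, sender actions $S$, and receiver responses $A$ are finite, with $|\Omega|=n$ and $|A|=r\ge2$. The prior is $\mu_0$. Sender's payoff is $v(s,a,\omega)$ and receiver's is $u(s,a,\omega)$. We write $v_{sa},u_{sa}\in\mathbb R^\Omega$ for the corresponding vectors.

Let $\widehat v(\mu,s)$ be sender's expected payoff from action $s$ at posterior $\mu$, when receiver chooses the best response that sender prefers. His value without messages is
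$$V^{jo}(\mu_0)=\max\Big\{\sum_{s\in S}\tau_s\widehat v(\mu_s,s)\ :\ \tau\in\Delta(S),\ \mu_s\in\Delta(\Omega),\ \sum_{s\in S}\tau_s\mu_s=\mu_0\Big\}.$$
His value under *extended commitment*, which allows messages, is the concave envelope $V^{co}$ of $\max_s\widehat v(\cdot,s)$ (Boleslavsky and Shadmehr 2025, Propositions 2 and 5).

**Definition 1** (Persuasion Values). *The persuasion value $V_s$ of action $s$ is the concave envelope of $\widehat v(\cdot,s)$. The $k$th largest of the numbers $(V_s(\mu))_{s\in S}$ is denoted $V_{(k)}(\mu)$.*

**Definition 2** (Threshold). *$\kappa(n,r)$ is the smallest $k\geq1$ such that $V^{jo}(\mu_0)\ge V_{(k)}(\mu_0)$ at every prior of every game with at most $n$ states, at most $r$ responses, and at least $k$ actions.*

**Assigning Responses.** Fix a set $K$ of $k$ actions. An *assignment* $\alpha\in A^K$ specifies the response that each action is meant to induce. Let $x_s(\omega)$ be the joint probability of action $s$ and state $\omega$. The best strategy consistent with $\alpha$ solves the linear program
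$$W_\alpha(\mu)=\max_{x\ge0}\Big\{\sum_{s\in K}x_s\cdot v_{s\alpha_s}\ :\ \sum_{s\in K}x_s=\mu,\quad x_s\cdot(u_{s\alpha_s}-u_{sa})\ge0\ \text{ for all }s,a\Big\},\tag{1}$$
with $W_\alpha(\mu)=-\infty$ if it is infeasible. The function $W_\alpha$ is concave, and $V^{jo}\ge W_\alpha$.

Our first result shows that the assignment can be chosen at random. For a sufficiently large absolute constant $C$, let
$$\varepsilon(k,r)=(1-1/r)^k\exp\big(Cr^2\ln^2(kr)\big).$$

**Proposition 1** (Random Assignments). *Suppose $V_s(\mu_0)\ge z$ for each of the $k$ actions in $K$. If $\alpha$ is uniform on $A^K$, then $W_\alpha(\mu_0)\ge z$ with probability at least $1-n\,\varepsilon(k,r)$.*

The proof first writes the prior as a mixture of at most $n$ beliefs. Each is supported on at most $kr^2$ states, and at each of them all $k$ persuasion values remain at least $z$. If an assignment fails at one of these beliefs, the shadow prices of (1) identify, for every action, a profitable response that was not assigned to it. A random assignment avoids a given list of such responses with probability $(1-1/r)^k$. The key step shows that only $\exp(O(r^2\ln^2(kr)))$ lists need to be considered.

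**Proposition 2** (Actions vs. Messages). *Let $n,r\ge2$, $L=\log_{r/(r-1)}n$, and $\ell=\ln(r^2\ln n)$. For an absolute constant $C'$,*
$$L-r\ell\ \le\ \kappa(n,r)\ \le\ L+C'r^3\ell^2 .$$
*Moreover, $\kappa(n,2)>\log_2n$. Both lower bounds hold in common-interest games in which every action has $V_s(\mu_0)=V^{co}(\mu_0)$.*

The following bound on the value of messages is immediate.

**Corollary 1** (Value of Extended Commitment). *If at least $L+C'r^3\ell^2$ actions have $V_s(\mu_0)\ge V^{co}(\mu_0)-\delta$, then $V^{co}(\mu_0)-V^{jo}(\mu_0)\le\delta$.*

With $\delta=0$, this is a sufficient condition for messages to be worthless that requires no graph to be concave. By Proposition 2, the leading term $L$ cannot be reduced for any fixed $r$.

**Remark 1.** The guarantee extends to cases in which earning $z$ requires several actions. Suppose $S$ contains $k$ disjoint sets of at most $h$ actions each, and extended commitment restricted to each set yields at least $z$. Then $V^{jo}(\mu_0)\ge z$ whenever $k\ge L+C_{r,h}\,\ell^2$, where $C_{r,h}$ depends only on $r$ and $h$.

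### 2.1 Fewer Actions

Below the threshold, sender may lose from being unable to speak. The loss has a bound that does not depend on the number of states.

**Proposition 3** (Worst-Case Loss). *If $v\ge0$, then for every $k\le|S|$,*
$$V^{jo}(\mu_0)\ \ge\ \big(1-2\varepsilon(k,r)\big)V_{(k)}(\mu_0).$$
*In the agenda game, $V^{jo}(\mu_0)=\big(1-(1-1/r)^k\big)V_{(k)}(\mu_0)$.*

For fixed $r$, the worst-case share lost is therefore $(1-1/r)^{k-O(\log^2k)}$.

### 2.2 Many Responses

The covering logic of the agenda game suggests that about $r\ln n$ actions should always be enough. This is false when receiver has many responses.

**Proposition 4** (Many Responses). *For all $n,r\ge2$,*
$$\min\{n,\lfloor r/4\rfloor^2\}\ \le\ \kappa(n,r)\ \le\ n .$$
*In particular, $\kappa(n,r)=n$ whenever $r\ge4\lceil\sqrt n\rceil$.*

The upper bound is an application of Bárány's theorem. For the lower bound, we divide the states into $r/4$ blocks of size $r/4$. Half of receiver's responses allow each action to serve any one block. The other half force a successful action to induce one of two exact posteriors on its block. Because these posteriors are in general position, each block uses up as many actions as it has states.

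Taking $n=\lfloor r/4\rfloor^2$ shows that the factor $r^3$ in Proposition 2 cannot be replaced by $r^c$ for any $c<2$.

## 3 Application: Confidential Adjudication

In the adjudication example of Boleslavsky and Shadmehr, an organization resolves a grievance and stakeholders decide whether to retaliate. Confidentiality bars the organization from discussing the merits. The rule can lower its payoff because dismissal, the only resolution it would use if it could speak, cannot induce two posteriors.

Now allow $n$ kinds of grievance, many resolutions, and arbitrary payoffs. Call a resolution *$\delta$-optimal* if, paired with disclosure, it comes within $\delta$ of $V^{co}$. By Corollary 1, confidentiality costs the organization at most $\delta$ once it has $\log_2n+O((\log\log n)^2)$ such resolutions. Whether it needs this many depends on whether it cares about the merits.

**Proposition 5** (State-Independent Payoffs). *Consider games in which sender's payoff does not depend on the state.*

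1. *If $r=2$ and $|S|\geq 2$, then $V^{jo}\ge V_{(2)}$.*
2. *If $r=3$, then for every $k$ there is a game with $2^k$ states in which $V^{jo}(\mu_0)<V_{(k)}(\mu_0)=V^{co}(\mu_0)$.*

An organization that cares only about the resolution and retaliation thus needs just two $\delta$-optimal resolutions. A concern for the merits, or a third stakeholder response, can raise the requirement to order $\log n$.

## 4 Conclusion

The join envelope is bounded below by an order statistic of the separate concave envelopes of the payoff graphs. We determine the best rank asymptotically for a fixed number of responses, and exactly when $r\ge4\lceil\sqrt n\rceil$. Two questions remain open. One is whether $\kappa(n,2)-\log_2n$ is bounded. The other is the correct power of $r$ in the error term of Proposition 2, which lies between two and three.

## 5 Appendix: Proofs

### 5.1 A Counting Lemma

Let $\nu$ be a full-support distribution on a set $X$ with $|X|\le N$, and let $E$ denote expectation under $\nu$. Let $|K|=k$ and $|A|=r\ge2$. For each $(s,a)\in K\times A$, fix

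- a function $y_{sa}:X\to[0,1]$, with $\sum_ay_{sa}\equiv1$ for each $s$;
- a number $b_{sa}$;
- a linear space $F_{sa}\subseteq\mathbb R^X$ of dimension at most $d$.

Call $\alpha\in A^K$ *blocked* if there exist $\lambda\in\mathbb R^X$ and $f_s\in F_{s\alpha_s}$ such that, for all $s\in K$,
$$E[\lambda]<\sum_ab_{sa},\qquad f_s\le\lambda\, y_{s\alpha_s}\ \text{ pointwise},\qquad E[f_s]\ge b_{s\alpha_s}.\tag{2}$$

**Lemma 1.** *For an absolute constant $C_0$, the number of blocked assignments is at most*
$$(r-1)^k\exp\big(C_0\,r(r+d)\ln^2(krN)\big).$$

**Proof.** Set $m=\lceil16r\ln(4N)\rceil$ and $t=\lceil512r^2\ln(4kr)\rceil$. For $\eta\in\mathbb R^X$, write $\|\eta\|=\sum_\omega|\eta(\omega)|$. For a list $J=((s_i,a_i))_{i=1}^m$ in $K\times A$, let $Y_J=\sum_iy_{s_ia_i}$ and
$$H_J=\Big\{\frac{1}{Y_J}\sum_{i=1}^m f_i\ :\ f_i\in F_{s_ia_i}\Big\},$$
with $H_J=\{0\}$ if $Y_J$ vanishes somewhere. This is a linear space of dimension at most $md$.

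Fix a blocked $\alpha$, with $\lambda$ and $(f_s)$ as in (2). Define $\sigma_{sa}=E[\lambda y_{sa}]-b_{sa}$, and abbreviate $y_s=y_{s\alpha_s}$ and $\sigma_s=\sigma_{s\alpha_s}$. By (2),
$$\sum_a\sigma_{sa}<0,\qquad 0\le E[\lambda y_s-f_s]\le\sigma_s\qquad\text{for all }s.\tag{3}$$

*Step 1. We find $M\ge0$, a list $J$, a function $\lambda'\in H_J$, numbers $\beta,c$, and a vector $\eta$ with $\|\eta\|\le8rM$, such that the array*
$$g_{sa}=E[\lambda'y_{sa}]-\beta b_{sa}+\eta\cdot y_{sa}+c\tag{4}$$
*satisfies*
$$g_{s\alpha_s}\ge M,\qquad\sum_ag_{sa}<0\qquad\text{for all }s.\tag{5}$$

Consider the linear program
$$\theta=\min\Big\{\sum_sw_s\sigma_s\ :\ w\in\Delta(K),\quad\sum_sw_sy_s(\omega)\ge\frac1{2r}\ \text{ for all }\omega\in X\Big\}.$$

First, suppose it is infeasible. By the minimax theorem, some $p\in\Delta(X)$ has $p\cdot y_s\le1/(2r)$ for all $s$. Take any $J$, and set $\lambda'=0$, $\beta=0$, $\eta=-p$, $c=3/(4r)$, and $M=1/(4r)$. Then $g_{s\alpha_s}\ge M$, $\sum_ag_{sa}=-1/4$, and $\|\eta\|=1\le8rM$.

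Second, suppose it is feasible, and let $w$ be optimal. By (3), $\theta\ge0$. By duality, there is $p\in\mathbb R_+^X$ with
$$\sigma_s+\frac{\|p\|}{2r}-p\cdot y_s\ge\theta\qquad\text{for all }s.$$
Define
$$M=\theta+\frac{\|p\|}{2r},\qquad g_{sa}=\sigma_{sa}+\frac{\|p\|}{r}-p\cdot y_{sa}.$$
Then $g_{s\alpha_s}\ge M$ and $\sum_ag_{sa}=\sum_a\sigma_{sa}<0$, which is (5). It remains to put $g$ in the form (4).

Draw $s_1,\dots,s_m$ independently from $w$, and let $J=((s_i,\alpha_{s_i}))_i$. For each $\omega$, the value $Y_J(\omega)$ is a sum of independent $[0,1]$ variables with total mean at least $m/(2r)$. By the Chernoff bound, it is below $m/(4r)$ with probability at most $\exp(-m/(16r))\le1/(4N)$. By Markov's inequality, $\sum_i\sigma_{s_i}>2m\theta$ with probability at most $1/2$. Some draw therefore has
$$Y_J\ge \frac m{4r}\ \text{ on }X,\qquad \sum_i\sigma_{s_i}\le2m\theta.$$
For this draw, let $\lambda'=\sum_if_{s_i}/Y_J\in H_J$. By (2) and (3),
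$$\lambda-\lambda'=\frac1{Y_J}\sum_i(\lambda y_{s_i}-f_{s_i})\ge0,\qquad E[\lambda-\lambda']\le\frac{4r}{m}\sum_i\sigma_{s_i}\le8r\theta .$$
Set $\eta(\omega)=\nu(\omega)\big(\lambda(\omega)-\lambda'(\omega)\big)-p(\omega)$, $\beta=1$, and $c=\|p\|/r$. Then (4) holds, and $\|\eta\|\le8r\theta+\|p\|\le8rM$.

*Step 2. We replace $\eta$ with a vector $\widehat\eta$ supported on at most $t$ states.*

If $\eta=0$, take $\widehat\eta=0$. Otherwise, draw $\omega_1,\dots,\omega_t$ independently with probabilities $|\eta(\omega)|/\|\eta\|$, and set
$$\widehat\eta=\frac{\|\eta\|}t\sum_{j=1}^t\operatorname{sign}(\eta(\omega_j))\,\mathbf 1_{\omega_j}.$$
For each $(s,a)$, Hoeffding's inequality gives
$$\Pr\Big(|(\widehat\eta-\eta)\cdot y_{sa}|>\frac{\|\eta\|}{16r}\Big)\le2\exp\Big(-\frac t{512r^2}\Big)\le\frac1{2kr}.$$
Hence for some draw, all $kr$ errors are at most $\|\eta\|/(16r)\le M/2$.

Let $\widehat g$ be the array (4) with $\widehat\eta$ in place of $\eta$ and $c-M/2$ in place of $c$. Then $g-M\le\widehat g\le g$ entrywise. By (5),
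$$\widehat g_{s\alpha_s}\ge0,\qquad\sum_a\widehat g_{sa}<0\qquad\text{for all }s.\tag{6}$$

*Step 3. We count the possible sets $G=\{(s,a):\widehat g_{sa}\ge0\}$.*

Fix the list $J$ and a list of $t$ states containing the support of $\widehat\eta$. There are at most $(kr)^mN^t$ choices. For each choice, $\widehat g$ is a linear function of $(\lambda',\widehat\eta)$ and the two scalars. It therefore lies in a fixed subspace of $\mathbb R^{K\times A}$ of dimension at most $D=md+t+2$.

The sets $G$ arising from one subspace have VC dimension at most $D$. Indeed, any $D+1$ coordinates satisfy a linear relation $\sum_i\xi_i\widehat g_i=0$ with some $\xi_i<0$. Among these coordinates, $\widehat g_i$ cannot be nonnegative exactly where $\xi_i$ is, because the sum would then be positive. Sauer's (1972) lemma states that a family of VC dimension at most $D$ on $kr$ points has at most $\sum_{i\le D}\binom{kr}i\le(kr+1)^D$ members.

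By (6), the set $G$ contains $(s,\alpha_s)$ for every $s$, and it omits some $(s,a)$ for every $s$. A given $G$ thus accounts for at most $(r-1)^k$ blocked assignments. Their total number is at most
$$(kr)^m\,N^t\,(kr+1)^{md+t+2}\,(r-1)^k.$$
Substituting $m$ and $t$ completes the proof. ∎

### 5.2 Actions vs. Messages

**Lemma 2.** *Suppose $V_s(\mu_0)\ge z$ for all $s\in K$. Then $\mu_0$ is a convex combination of at most $n$ beliefs $\nu$, each of which satisfies $\Pr(W_\alpha(\nu)<z)\le\varepsilon(k,r)$ when $\alpha$ is uniform on $A^K$.*

**Proof.** *Step 1. We decompose the prior.*

For each $s\in K$, the value $V_s(\mu_0)$ is attained by recommending responses that receiver is willing to follow (Kamenica and Gentzkow 2011, Proposition 1). Let $y_{sa}(\omega)$ be the probability of recommending $a$ in state $\omega$, so that $\sum_ay_{sa}\equiv1$. Holding these functions fixed, let $P$ be the polytope of beliefs $\nu\in\Delta(\Omega)$ such that
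$$E_\nu[y_{sa}(u_{sa}-u_{sa'})]\ge0,\qquad\sum_aE_\nu[y_{sa}v_{sa}]\ge z\tag{7}$$
for all $s\in K$ and $a\ne a'$.

We have $\mu_0\in P$ and $\dim P\le n-1$. By Carathéodory's theorem, $\mu_0$ is a convex combination of at most $n$ vertices of $P$. System (7) consists of $k(r^2-r+1)$ inequalities, so a vertex has at most $k(r^2-r+1)+1\le kr^2$ positive coordinates.

*Step 2. We show that an assignment that fails at a vertex is blocked.*

Fix a vertex $\nu$ with support $X$, and restrict all functions to $X$. Set $b_{sa}=E_\nu[y_{sa}v_{sa}]$. Let $F_{sa}$ be spanned by $y_{sa}v_{sa}$ and the functions $y_{sa}(u_{sa}-u_{sa'})$ for $a'\neq a$, so that $\dim F_{sa}\le r$.

The dual of (1) minimizes $E_\nu[\lambda]$ over $\lambda\in\mathbb R^X$ and $\gamma\ge0$, subject to
$$\lambda\ \ge\ v_{s\alpha_s}+\sum_a\gamma_{sa}(u_{s\alpha_s}-u_{sa})\qquad\text{for all }s\in K.$$
The dual is always feasible, so its infimum is $W_\alpha(\nu)$, even when this is $-\infty$.

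If $W_\alpha(\nu)<z$, choose a dual feasible point with $E_\nu[\lambda]<z$. Let $f_s$ be the right side of constraint $s$ multiplied by $y_{s\alpha_s}$. Then $f_s\in F_{s\alpha_s}$ and $f_s\le\lambda y_{s\alpha_s}$. By (7), $E_\nu[f_s]\ge b_{s\alpha_s}$ and $E_\nu[\lambda]<z\le\sum_ab_{sa}$. Thus $\alpha$ is blocked. Apply Lemma 1 with $d=r$ and $N=kr^2$, and divide by $r^k$. ∎

**Proof of Proposition 1.** By a union bound, with probability at least $1-n\varepsilon(k,r)$ we have $W_\alpha(\nu)\ge z$ at every belief in Lemma 2. Concavity of $W_\alpha$ then gives $W_\alpha(\mu_0)\ge z$. ∎

**Proof of Proposition 2.** Let $\rho=1-1/r$. We use the facts $n\rho^L=1$, $\rho^r\le1/e$, $L\le r\ln n$, and $\ell\ge\ln(4\ln2)>1$.

*Upper bound.* A game with fewer than $r$ responses can be padded with duplicates, and fewer states only strengthen Proposition 1. Let $k=\lfloor L+C'r^3\ell^2\rfloor$ with $C'>1$. Then $k\ge L+(C'-1)r^3\ell^2$, so
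$$n\rho^k\le\exp\big(-(C'-1)r^2\ell^2\big).$$
Since $r^2\le2e^\ell$ and $\ell^2\le e^\ell$, we have $kr\le e^\ell+4C'e^{3\ell}\le5C'e^{3\ell}$. Hence $\ln(kr)\le(3+\ln(5C'))\ell$.

Choose $C'$ such that $C'-1>C(3+\ln(5C'))^2$. Then $n\varepsilon(k,r)<1$. Proposition 1, applied to the $k$ actions with the highest persuasion values, gives $V^{jo}(\mu_0)\ge V_{(k)}(\mu_0)$.

*Lower bound.* Let $k=\lfloor L-r\ell\rfloor$. We show that $\kappa(n,r)>k$, which is trivial if $k<1$. Otherwise,
$$n\rho^k\ge\rho^{-r\ell}\ge e^\ell=r^2\ln n\ge kr>k\ln r.$$
Draw $n$ words independently and uniformly from $\{1,\dots,r\}^k$. For a fixed $\alpha$, the probability that no word differs from $\alpha$ in every coordinate is $(1-\rho^k)^n\le\exp(-n\rho^k)<r^{-k}$. Hence there is a set $\Omega$ of at most $n$ words such that every $\alpha$ differs in all coordinates from some member of $\Omega$.

Play the agenda game on $\Omega$ with a uniform prior. Every action has persuasion value $1=V^{co}(\mu_0)$. Whatever responses the actions induce, some state yields payoff 0 after every action, so $V^{jo}(\mu_0)<1$.

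For $r=2$, the agenda game with $k=\lfloor\log_2n\rfloor$ gives $\kappa(n,2)\ge k+1>\log_2 n$. ∎

**Proof of Remark 1.** Let $K$ now be the collection of the $k$ sets. For each $T\in K$, merging messages that lead to the same action and response gives obedient recommendation probabilities $(y_{sa})_{s\in T,a\in A}$. These sum to one in each state and yield at least $z$. Let an assignment give all actions in $T$ the same response $\alpha_T$.

Repeat the proof of Lemma 2, with obedience constraints for every action and one payoff constraint for each set. Vertices now have support at most $khr^2$. Define $y_{Ta}$, $b_{Ta}$, $F_{Ta}$, and $f_T$ by summing over $s\in T$. Then (2) holds for every failing assignment, and Lemma 1 applies with $d=hr$ and $N=khr^2$.

A random assignment therefore fails at $\mu_0$ with probability at most $n\rho^k\exp(O_{r,h}(\ln^2(kr)))$. The calculation in the upper bound of Proposition 2 completes the proof. ∎

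### 5.3 Fewer Actions

**Proof of Proposition 3.** The value of the agenda game was derived in Section 1.1. If $k=1$, then $2\varepsilon(k,r)\ge1$ and the bound is trivial.

For $k\ge2$, let $z=V_{(k)}(\mu_0)\geq0$. Set aside one of the $k$ best actions, $s_0$, and apply Lemma 2 to the other $k-1$, obtaining $\mu_0=\sum_i\tau_i\nu_i$. By averaging over assignments, there is an $\alpha$ for which the beliefs with $W_\alpha(\nu_i)<z$ have total weight at most $\varepsilon(k-1,r)\le2\varepsilon(k,r)$.

Add the solutions of (1) at the other beliefs, with weights $\tau_i$, and assign all remaining probability to $s_0$. The obedience constraints in (1) are preserved under addition, and the payoff after $s_0$ is nonnegative. Sender thus earns at least $(1-2\varepsilon(k,r))z$. ∎

### 5.4 Many Responses

**Proof of Proposition 4.** *Upper bound.* We use Theorem 2.3 of Bárány (1982): if $x$ lies in the convex hull of each of $X_1,\dots,X_n\subseteq\mathbb R^n$, and $x_0\in\mathbb R^n$ is arbitrary, then $x$ is a convex combination of $x_0$ and one point from each $X_i$.

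It suffices to consider a game with exactly $n$ states. Identify the affine hull of $\Delta(\Omega)\times\mathbb R$ with $\mathbb R^n$, and let $z=V_{(n)}(\mu_0)$. For each of the $n$ best actions, $(\mu_0,z)$ lies in the convex hull of $X_s=\{(\mu,\zeta):\zeta\le\widehat v(\mu,s)\}$. Taking $x_0=(\mu_0,z-1)$, we obtain a convex combination
$$(\mu_0,z)=\tau_0(\mu_0,z-1)+\sum_s\tau_s(\mu_s,\zeta_s),\qquad(\mu_s,\zeta_s)\in X_s.$$
Necessarily $\tau_0<1$. The weights $\tau_s/(1-\tau_0)$ average the posteriors to $\mu_0$ and yield a payoff of at least $z$.

*Lower bound.* Let $q=\lfloor r/4\rfloor$ and $n'=\min\{n,q^2\}$. We may assume $n'\ge2$.

*Step 1. We construct a game with $n'$ states and actions $S=\{1,\dots,n'-1\}$.*

The prior is uniform. Partition the states into at most $q$ blocks $B_j=\{(j,1),\dots,(j,d_j)\}$, with $1\le d_j\le q$. For $s\in S$, set $\phi_s(j,i)=c\,s^i$ for $i<d_j$, and choose $\phi_s(j,d_j)$ so that $\phi_s$ sums to zero on $B_j$. Take $c>0$ small enough that $|\phi_s|<1$ everywhere. By the Vandermonde determinant, any collection of fewer than $d_j$ of the $\phi_s$ is linearly independent on $B_j$.

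For $e\in\{-1,1\}$, let $p_{sje}$ be the belief equal to $(1+e\phi_s)/d_j$ on $B_j$ and zero elsewhere. Let $c_{sj}=\sum_{\omega\in B_j}\phi_s(\omega)^2/d_j$. Choose $\delta>0$ such that $\delta\le c_{sj}$ for all $s$ and all $j$ with $d_j\ge2$.

Receiver has an *approval* $\langle j,e\rangle$ for each block and sign, and an *objection* $[i,e]$ for each $i\le q$ and sign. This makes at most $4q\le r$ responses. Sender earns 1 if the response is some $\langle j,e\rangle$ and the state is in $B_j$, and 0 otherwise. In state $\omega\in B_j$, receiver earns
$$
\begin{aligned}
u(s,\langle j,e\rangle,\omega)&=e\phi_s(\omega),\\
u(s,\langle j',e\rangle,\omega)&=-1\qquad(j'\ne j),\\
u(s,[i,e],\omega)&=e\phi_s(\omega)+\delta\big(\mathbf 1\{\omega=(j,i)\}-p_{sje}(j,i)\big),
\end{aligned}
$$
where the term in $\delta$ is zero if $i>d_j$.

*Step 2. We show that $\widehat v(\mu,s)=1$ if and only if $\mu=p_{sje}$ for some $j,e$.*

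Suppose $\widehat v(\mu,s)=1$. Then $\mu$ is supported on some $B_j$, and some $\langle j,e\rangle$ is a best response. Comparing it with $[i,e]$ gives $\mu(j,i)\le p_{sje}(j,i)$ for all $i\le d_j$. Both sides sum to one, so $\mu=p_{sje}$.

Conversely, at $p_{sje}$, the responses $\langle j,e\rangle$ and $[i,e]$ all give receiver $c_{sj}\ge0$. Approval $\langle j,-e\rangle$ gives $-c_{sj}$, and the other approvals give $-1$. Objection $[i,-e]$ gives at most $-c_{sj}+\delta\le0$ if $d_j\ge2$, and 0 if $d_j=1$. Hence $\langle j,e\rangle$ is a best response.

*Step 3. We show that $V^{jo}(\mu_0)<1=V_s(\mu_0)$ for all $s$.*

Since $\mu_0=\sum_{j,e}\frac{d_j}{2n'}p_{sje}$, every persuasion value is 1.

Suppose a strategy without messages earns 1. By Step 2, each action with $\tau_s>0$ induces a posterior $p_{sje_s}$ for some block $j$ and sign $e_s$. Let $S_j$ be the set of such actions whose block is $B_j$. Bayes-plausibility gives
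$$\sum_{s\in S_j}\tau_s(1+e_s\phi_s)=\frac{d_j}{n'}\qquad\text{on }B_j.$$
Averaging over $B_j$ yields $\sum_{s\in S_j}\tau_s=d_j/n'$. Thus $S_j$ is nonempty, and $\sum_{s\in S_j}\tau_se_s\phi_s=0$ on $B_j$. Linear independence forces $|S_j|\ge d_j$. The sets $S_j$ are disjoint, so $|S|\ge\sum_jd_j=n'$, a contradiction. Therefore $\kappa(n,r)\ge n'$. ∎

### 5.5 Confidential Adjudication

**Proof of Proposition 5.** *Part 1.* Label the two actions with the highest persuasion values $s$ and $s'$, so that $\min_av(s',a)\ge\min_av(s,a)$. Label the responses so that $v(s,1)\ge v(s,2)$, and take an optimal obedient recommendation rule for $s$.

Play $s$ when this rule recommends 1, and play $s'$ when it recommends 2. After $s$, response 1 remains optimal for receiver. After $s'$, sender earns at least $v(s,2)$ whatever she does. His payoff is therefore at least $V_s(\mu_0)\ge V_{(2)}(\mu_0)$.

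*Part 2.* Take the agenda game with two answers per question, and allow receiver to abstain. She now earns $-1$ from a wrong answer and 0 otherwise. Sender earns 0 if she abstains and 1 otherwise. Receiver answers exactly when she is certain, so full disclosure gives $V_s(\mu_0)=1=V^{co}(\mu_0)$ for all $s$.

Without messages, let $\alpha_s$ be her answer after action $s$, chosen arbitrarily if she abstains or $s$ is unused. Any action taken in the state opposite to $\alpha$ must lead to abstention. Hence $V^{jo}(\mu_0)\le1-2^{-k}$. ∎
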